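\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{1\alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\PACTM}{\mathsf{PAC_{TM}}}
\newcommand{\bSGD}{\mathsf{bSGD}}
\newcommand{\TIME}{\textsc{Time}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Differentiable Learning versus PAC Learning:\\
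Fixed Depth and Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Kamath, Malach, Sandon and Srebro proved that mini-batch SGD with batch size $b$ and gradient precision $\rho<1/(8b)$ can simulate any efficient learner. For a learner using $m$ examples of dimension $n$, and excess error $\delta$, their simulation takes $O(mn/\delta)$ steps on a specially wired network of polynomial depth with a purpose-built activation. We strengthen this theorem in two ways. Both hold for every source distribution, for all $\rho\le 1/(2b)$, and for fully connected ReLU networks in which every parameter is trained from a designed initialization. First, the simulation needs no extra depth: for each fixed $L\ge2$, SGD on networks with $L$ hidden layers is as powerful as any polynomial-time algorithm that outputs such networks with polynomially bounded weights. Second, when polynomial depth is allowed, $\lceil m/b\rceil$ steps suffice, and this number is optimal. Both simulations also work for plain SGD, without clipping or rounding.
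\end{abstract}

\section{Introduction}

A network trained by stochastic gradient descent (SGD) has two roles. It represents the predictor, and through its gradients it determines the algorithm that searches for the predictor. A bound on the depth restricts the first role in an evident way. It is much less clear how it restricts the second. A shallow network might fit the data, and some efficient algorithm might find it, while SGD on networks of that depth fails from every starting point.

Without restrictions on the network, SGD is known to be universal. \citet{AS} proved this for batches of size one. \citet[Theorem 1a]{AKMSS} extended it to batches of size $b$, with gradients rounded adversarially to precision $\rho<1/(8b)$. Both works wire the learner into the network as a circuit, which is evaluated in the forward pass. The depth of the network is therefore governed by the learner's \emph{computation}, however simple its \emph{output} may be. The construction of \citet{AKMSS} also uses a special five-piece activation, and they obtain ReLU networks only when some weights are exempt from training. Finally, it spends $O(n)$ whole batches on extracting one example, so a learner that needs $m$ examples is simulated with $O(bmn/\delta)$ of them. This leaves the following question.
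\begin{center}
\textbf{On a standard fully connected network, does SGD need more layers, or more examples,\\ than an arbitrary efficient learning algorithm?}
\end{center}

\paragraph{Our Contributions.} We show that neither overhead is necessary. For each fixed $L\ge2$, every efficient learner that outputs ReLU networks with $L$ hidden layers and polynomially bounded weights can be simulated by SGD on a fully connected ReLU network with \emph{the same} $L$ (Theorem~\ref{thm:depth}). This characterizes what SGD can learn at each such depth. Nothing is assumed about the distribution, and the initialization may be perturbed anywhere within a ball of inverse-polynomial radius. If polynomial depth is allowed, every efficient learner that uses $m$ examples can be simulated in $\lceil m/b\rceil$ steps (Theorem~\ref{thm:steps}), and no differentiable model can do with fewer (Theorem~\ref{thm:lower}).

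\begin{center}\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & Network & Hidden layers & Steps & Precision\\
\midrule
\citet{AKMSS} & special wiring and activation & polynomial & $O(mn/\delta)$ & $b\rho<1/8$, $\rho<1/12$\\
Theorem~\ref{thm:depth} & fully connected ReLU & as in the learner's output & polynomial & $b\rho\le1/2$\\
Theorem~\ref{thm:steps} & fully connected ReLU & polynomial & $\lceil m/b\rceil$ & $b\rho\le1/2$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Computing with Gradient Updates.} To save depth, we move the learner's computation out of the forward pass and into the training dynamics. \citet{CRW} showed that gradient updates can evaluate circuits, using gates that destroy their inputs, as ours do. Their circuit is encoded in a designed sequence of training examples, whereas we have no control over the examples. \citet{FL} showed that one gradient step on a deep network can approximate any learning rule. Theirs is a universal approximation result, without bounds on size or precision. Recently, \citet{CLW} proved that SGD on fully connected ReLU networks of growing depth learns a particular class under every input distribution from a Gaussian initialization. They do not simulate general learners.

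\paragraph{Borrowed Ingredients.} From \citet{AS} and \citet{AKMSS} we take the use of a clock, and of flat regions of the activation to shield a circuit from training. Separating the examples of a batch by thresholding one linear form at many levels is an idea of \citet{Fowl}. ReLU units that record one update and then shut down appear in \citet{FT}. Our way of selecting weights in the upper layers resembles the pruning constructions of \citet{MYSS} and \citet{OHR}.

\section{Learning Paradigms and Networks}\label{sec:defs}

We use the framework of \citet{AKMSS}. Examples $(x,y)$ come from an arbitrary distribution $\D$ on $\X\times\{0,1\}$, where $\X=\{0,1\}^n$. A predictor $f$ has loss $\Loss_\D(f)=\E\,\frac12(f(x)-y)^2$. We write $z_+=\max\{z,0\}$ and $\tilde x=(x,1)$, and identify an affine function $u(x)=\langle u,\tilde x\rangle$ with its coefficient vector.

\paragraph{Mini-batch SGD.} Training starts from a random $w^{(0)}$ that does not depend on $\D$. Step $t=1,\dots,T$ draws a fresh batch $S_t\sim\D^b$ and sets $w^{(t)}=w^{(t-1)}-\gamma g_t$. We consider two settings.
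\begin{itemize}
\item The \emph{rounded} setting is the model $\bSGD$ of \citet{AKMSS}. The loss gradients of the $b$ examples are clipped entrywise to $[-1,1]$ and averaged. An adversary picks each entry of $g_t$ among the multiples of $\rho$ within $3\rho/4$ of this average. If $\rho=0$, there is no rounding.
\item In the \emph{plain} setting, $g_t$ is the exact average gradient, with no clipping. We then put $\rho=0$.
\end{itemize}
Our networks will be differentiable at every iterate where a gradient is taken. The error of such a method $\A$ is $\err(\A,\D)=\E\sup\Loss_\D(f_{w^{(T)}})$, where the supremum is over the adversary's choices. We take $\rho$ rational, and polynomial bounds may depend on its bit length.

\paragraph{Networks.} A \emph{depth-$L$ network} is a fully connected network with $L$ hidden layers of ReLU units and one linear output unit. Every unit has a bias. The network is \emph{$s$-bounded} if its widths and the absolute values of its parameters are at most $s$. The class $\bSGD_L(T,\rho,b,s)$ consists of the $T$-step methods that train all parameters of a depth-$L$ network with one stepsize $\gamma\in[1/s,1]$, from an $s$-bounded initialization. The stepsize and initialization must be generated in time $s$.

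\paragraph{Sample-based Learning.} The class $\PACTM(m,r,\TIME)$ consists of the algorithms that use $m$ examples, $r$ random bits and time $\TIME$, and return a predictor that can be evaluated in time $\TIME$. The class $\PAC_L(s)$ consists of the algorithms that run in time $s$ and return an $s$-bounded depth-$L$ network. For both, $\err$ is the expected loss. For classes of methods, $\mathcal C'\preceq_\delta\mathcal C$ means that each $\A\in\mathcal C$ has a counterpart $\A'\in\mathcal C'$ with $\err(\A',\D)\le\err(\A,\D)+\delta$ for all $\D$.

\section{Main Results: $\bSGD$ on ReLU Networks versus $\PAC$}\label{sec:main}

Our theorem has three parts. The first is a simulation that preserves depth.

\begin{theorem}[$\PAC$ to $\bSGD$ at the same depth]\label{thm:depth}
Fix $L\ge2$. For all $b,\rho$ with $b\rho\le1/2$, all $s$ and all $\delta\in(0,1)$, there are $T,s'=\poly(n,b,s,1/\delta)$ such that
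\[
\bSGD_L(T,\rho,b,s')~\preceq_\delta~\PAC_L(s).
\]
The same holds for plain SGD. In both settings the guarantee survives any perturbation of the initial parameters by at most $\gamma^2$ each.
\end{theorem}

The second part covers every efficient learner and preserves the sample size, up to rounding to whole batches.

\begin{theorem}[$\PAC$ to $\bSGD$ at the same sample size]\label{thm:steps}
For all $b,\rho$ with $b\rho\le1/2$, all $m,r,\TIME$ and all $\delta\in(0,1)$, there are $L,s'=\poly(n,b,m,r,\TIME,1/\delta)$ such that
\[
\bSGD_L(\lceil m/b\rceil,\rho,b,s')~\preceq_\delta~\PACTM(m,r,\TIME).
\]
The same holds for plain SGD.
\end{theorem}

The third part, which follows from a standard argument, shows that this step count cannot be lowered.

\begin{theorem}[Optimality of the step count]\label{thm:lower}
Let $2\le m\le2^n$. There is an $\A\in\PACTM(m,0,\poly(n,m))$ with the following property. If an SGD method $\A'$, on any differentiable model and at any precision, has $\err(\A',\D)\le\err(\A,\D)+\delta$ for all $\D$, then $Tb\ge(1-22\delta)m$. In particular, $T\ge\lceil m/b\rceil$ when $\delta<1/(22m)$.
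\end{theorem}

The networks of \citet{AKMSS} also apply the activation at the output unit. Our output stays positive during training, so this convention would leave training unchanged and could only lower the final loss. Theorem~\ref{thm:steps} is thus a direct strengthening of the neural network statement in their Theorem~1a, with ReLU as the activation.

As they do, we also use the name of a class of methods for the learning problems that it solves to every inverse-polynomial error with polynomial resources.

\begin{corollary}\label{cor:class}
Fix $L\ge2$. Let $b(n)$ and $d(n)$ be polynomially bounded, with $\rho=2^{-d}$ and $b\rho\le1/2$. Then $\bSGD_L[b,\rho]=\PAC_L$.
\end{corollary}

One inclusion is Theorem~\ref{thm:depth}. For the other, SGD with rounding to the nearest multiple of $\rho$ is itself a polynomial-time algorithm, and it moves each parameter by at most $1$ per step.

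For example, a parity is a piecewise linear function of a sum of coordinates, so it is computed by an $O(n)$-bounded network of depth $2$. Gaussian elimination finds a parity consistent with the sample. Hence plain SGD on a fully connected ReLU network with two hidden layers learns parities in polynomial time under every input distribution.

Taking $b=m$ in Theorem~\ref{thm:steps} gives a statement about full-batch gradient descent, for which \citet{AKMSS} use $O(mn)$ steps (with $\delta=0$).

\begin{corollary}
If $m\rho\le1/2$, one step of full-batch gradient descent on a polynomial-size fully connected ReLU network simulates any given $\PACTM(m,r,\TIME)$ algorithm up to error $\delta$.
\end{corollary}

\paragraph{Proof Outline.} We scale the first two layers so that their preactivations are of the order of the stepsize $\gamma$. To leading order, only the first-layer parameters and the second-layer biases then evolve. Section~\ref{sec:machine} treats these dynamics as a machine, and programs it to read a batch, evaluate a circuit, and train a first-layer unit towards a computed target. Section~\ref{sec:net} shows that SGD on the whole network follows the machine. The proofs of Theorems~\ref{thm:depth}--\ref{thm:lower} are assembled in Appendix~\ref{app:main}.

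\section{The Two-Layer Machine Model}\label{sec:machine}

Let $Q=1$ in the rounded setting and $Q=b$ in the plain setting. Put
\[
e(y)=1+Q(1-y),\qquad \beta=b\rho\,\lfloor 1/(2b\rho)\rfloor\quad(\beta=1/2\text{ if }\rho=0).
\]
Then $1/4<\beta\le1/2$, and $\beta/b$ is a multiple of $\rho$ when $\rho>0$.

A \emph{machine} consists of \emph{cells} and \emph{gates}. Cell $j$ holds an affine function $u_j$. Gate $g$ holds a bias $c_g$, and has fixed weights $M_{gj}$ and a fixed \emph{gain} $a_g$. Define
\[
z_g(x)=c_g+\sum_jM_{gj}\,u_j(x)_+,\qquad
\lambda_j(x)=\sum_ga_gM_{gj}\,\ind{z_g(x)>0}.
\]
Gate $g$ is \emph{active} on $x$ if $z_g(x)>0$, and $\lambda_j(x)$ is the \emph{load} on cell $j$. An example $(x,y)$ sends the \emph{signals}
\begin{equation}\label{eq:signal}
e(y)\,a_g\,\ind{z_g(x)>0}\ \text{ to }c_g,\qquad
e(y)\,\lambda_j(x)\,\ind{u_j(x)>0}\,\tilde x\ \text{ to }u_j.
\end{equation}
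In one step, the signals to each coordinate are clipped to $[-1,1]$ (in the rounded setting only) and averaged over the batch, giving a number $d$. The coordinate then decreases by an adversarially chosen $\hat d$ satisfying
\begin{equation}\label{eq:rule}
|\hat d-d|\le\frac2{5b},\qquad\text{and}\qquad \hat d=d\ \text{ whenever }\ d\in\frac\beta b\Z.
\end{equation}
A $T$-step machine is \emph{$N$-regular} if two conditions hold. First, $n,b,T$, the number of cells and gates, and the absolute values of all numbers in its initial description are at most $N$. Second, at the start of every step of every run, $|u_j(x)|\ge1/N$ and $|z_g(x)|\ge1/N$ for all $j$, $g$ and $x\in\X$.

\paragraph{Fuses.} Our memory element is a pair of cells $(u,u')$, called a \emph{fuse}, with a \emph{tag} $i\in[n]$. It is \emph{intact} if $u=(4+x_i)/9$ and $u'=(5-x_i)/9$. It is \emph{blown} if $u,u'\le-2/45$ on $\X$. Its value $\omega$ is $1$ if it is intact and $0$ if it is blown. In both states,
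\begin{equation}\label{eq:fuse}
\omega=u_++u'_+,\qquad \omega x_i=5u_+-4u'_+ ,
\end{equation}
so the next layer has linear access to $\omega$ and $\omega x_i$. To \emph{write} a bit on an intact fuse is to blow the fuse if the bit is $1$. Every machine below has \emph{clock} fuses, with values $\kappa_1,\dots,\kappa_T$, such that $\kappa_t$ is blown by step $t$ and not before.

The next three lemmas describe components that can be run one after another, passing bits on fuses. Each has polynomial size, and the resulting machines are $N$-regular for a polynomial $N$. Full proofs are in Appendix~\ref{app:machine}.

\begin{lemma}[Reading a batch]\label{lem:read}
There is a map $S\mapsto\code(S)\in\{0,1\}^{\poly(n,b)}$ from whose value the multiset $S$ can be recovered in polynomial time, with the following property. For each step $t$ and each bit of the code, a machine can have a gate $g$, called a counter, such that right after step $t$, for all $x$,
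\[
z_g(x)\ge\tfrac1{20b}\ \text{ if that bit of $\code(S_t)$ is $1$},\qquad z_g(x)\le-\tfrac1{20b}\ \text{ otherwise}.
\]
Step $t+1$, if there is one, writes this bit on any fuses reserved for it.
\end{lemma}
\begin{proof}[Proof Sketch]
The bias of a gate that is active on a halfspace records how many examples fell in the halfspace. A twin gate of opposite gain cancels its effect on the cells. The clock then raises the gate by a fixed amount, which compares the count with a threshold. The counts of a fixed family of halfspaces determine the batch.
\end{proof}

\begin{lemma}[Evaluating a circuit]\label{lem:circuit}
Suppose the inputs of a circuit with $k$ NOR gates are written on fuses, one fuse per wire. In $k$ steps, on any batches, a machine can write each output of the circuit on any prescribed number of fuses.
\end{lemma}
\begin{proof}[Proof Sketch]
A gate is active when its turn has come and all its wires are intact. Its signal then blows them all.
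\end{proof}

The last component is what avoids an extra layer. The first-layer weights of the learner's output must end up in the first layer of the trained network. We cannot assign them, because a cell moves only along the examples on which it is positive. Gradient methods can fail to fit even a single ReLU when the distribution is arbitrary \citep{YS}, so the update rule has to be chosen with care.

\begin{lemma}[Steering a cell]\label{lem:steer}
For every $q\ge1$ and $\eps\in(0,1)$ there is a randomly initialized component, running for $J=\poly(n,b,2^q,1/\eps)$ steps, with the following property. Let $v^*$ be an affine function with $\|v^*\|_1\le1$ and coefficients in $2^{-q}\Z$, whose signed binary digits are given as fuse values in $J$ copies. Run the component on fresh batches from any $\D$. Then one of its cells holds a fixed positive multiple of an affine function $v$ that does not depend on the adversary. At all times $\|v-v^*\|_2\le4$, and at the end
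\[
\E\ \E_{x\sim\D}\,\big|v(x)_+-v^*(x)_+\big|\le\eps.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
We start with $v>v^*$ everywhere. We push $v$ down only rarely where it is too large, and push it up at a much higher rate where it is too small. The distance $\|v-v^*\|_2^2$ controls the overshoot, as in perceptron-type analyses \citep{KKKS}. The danger is that $v$ becomes negative at points where $v^*$ is positive, since these points then send no signal. A second potential, the mean squared undershoot, controls this. It starts at zero, and it stays small because its only kink is concave.
\end{proof}

\section{Simulating the Machine with a Fully Connected Network}\label{sec:net}

Let $F=1+1/Q$, so that $F-y=e(y)/Q$. Given a machine, a depth $L\ge2$ and a stepsize $\gamma$, we define the \emph{nominal initialization} of a depth-$L$ network as follows.
\begin{itemize}
\item Cell $j$ becomes a unit of layer 1 with preactivation $\gamma u_j(x)$.
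\item Gate $g$ becomes a unit of layer 2 with bias $\gamma c_g$ and weights $M_{gj}$.
\item The \emph{spine} consists of one unit in each of the layers $3,\dots,L$, followed by the output unit. Its first unit has bias $F$ and weight $Qa_g$ from gate $g$. Each later one has weight $1$ from its predecessor.
\item Layers $2,\dots,L$ contain further \emph{readout} units. Their biases, their incoming weights and their weights into the output unit may be arbitrary.
\end{itemize}
All remaining parameters start at zero and are trained like the others. The readout is \emph{silent} if each of its units has negative preactivation on all of $\X$.

\begin{lemma}[Machine to SGD]\label{lem:transfer}
There is an absolute constant $C$ such that the following holds. Take an $N$-regular machine, $2\le L\le N$, $b\rho\le1/2$ and $\gamma\le N^{-C}$. Start SGD with each parameter within $\gamma^2$ of its nominal value. Let $0\le t\le T$, fix the batches and the roundings, and suppose the readout is silent at the start of steps $1,\dots,t$. Then there is a run of the machine on the same batches such that, after step $t$:
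\begin{enumerate}
\item[(i)] the preactivations of the cell and gate units are within $\gamma^2N^C$ of $\gamma u_j(x)$ and $\gamma z_g(x)$, for all $x$;
\item[(ii)] no parameter attached to a readout unit has moved, and all others are within $\gamma N^C$ of their nominal values;
\item[(iii)] with the readout deleted, the output is within $\gamma N^C$ of $F$, for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof Sketch]
The output stays near $F$, so the loss gradients are close to the signals \eqref{eq:signal}. Regularity ensures that the small discrepancies never change which units are active. See Appendix~\ref{app:transfer}.
\end{proof}

In both simulations the last clock fuse keeps the readout silent. The last step blows this fuse, and the readout then computes the learned predictor.

\section{Summary and Discussion}

Given a suitable initialization, SGD on fully connected ReLU networks matches any efficient learner in depth, from two hidden layers on. With more depth it matches the learner in sample size. Consequently, a superpolynomial lower bound for SGD at a fixed depth $L\ge2$ must restrict the initialization or the training hyperparameters. Otherwise it applies to every efficient algorithm that outputs bounded depth-$L$ networks.

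Like the earlier simulations, ours use a designed initialization and do not describe training in practice. They differ from those of \citet{AKMSS} in two further respects. Our stepsize is inverse-polynomial, while theirs is constant. Our gradients also exceed $1$, so clipping does act in the rounded setting, where we use it to tell the labels apart. We do not know whether Theorem~\ref{thm:depth} holds for $L=1$ over arbitrary distributions.

\appendix

\section{Programming the Machine: Proofs of Lemmas~\ref{lem:read}--\ref{lem:steer}}\label{app:machine}

\subsection{Fuses and the clock}

By \eqref{eq:rule}, a coordinate that receives only zero signals does not move. So a gate keeps its bias while it is inactive, a blown fuse stays blown, and an intact fuse with zero load stays intact.

\begin{fact}\label{fact:blow}
If both cells of an intact fuse have load at least $1$ on every example of the batch, the step blows the fuse.
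\end{fact}
\begin{proof}
Every signal to a coordinate of these cells is $0$ or at least $1$, with or without clipping. Thus $d=0$ or $d\ge1/b$, and in both cases $\hat d\ge0$. For the constant coordinate $d\ge1$, so $\hat d\ge3/5$. Since $x\ge0$, each cell ends at most $5/9-3/5=-2/45$ on $\X$.
\end{proof}

The clock fuses start intact, and we put $\kappa_0=0$. A gate is \emph{scheduled at step $t$ with test $\ell$} if
\[
z_g=\ell+K(\kappa_t-1-\kappa_{t-1}).
\]
Here $\ell$ is an affine function of the outputs of non-clock cells, and later changes of the bias are counted as part of $\ell$. If the clock runs correctly, the bracket is $0$ at step $t$ and $-1$ at every other step.

For each $t$ we schedule a \emph{tick} gate at step $t$ with test $1+\sum_{\omega\in B_t}\omega$. Here $B_t$ is a prescribed set of non-clock fuses, empty unless stated otherwise. The gain of a tick gate is
\[
a^*=1+\sum_g|a_g|\max\{1,\max_j|M_{gj}|\},
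\]
where $g$ ranges over non-tick gates and $j$ over non-clock cells. The signals to biases and to non-clock cells have a polynomial bound that does not involve $K$. Hence so do all tests, throughout any run. We take $K\ge Q+2$ to exceed this bound by at least $1$. A scheduled gate then has $z_g\le-1$ outside its step.

Every gate below is either scheduled or a counter. As we will see, a counter for step $t$ is inactive before step $t$, has weight at most $K$ in absolute value on $\kappa_t$, and has no weight on later clock fuses. Suppose the clock is correct at the start of step $t$. The tick gate is then active on all inputs. By the choice of $a^*$, the cells of $\kappa_t$ and of $B_t$ have load at least $1$, while later clock fuses have load $0$. So step $t$ blows $\kappa_t$ and all of $B_t$, and the clock is correct by induction.

It follows that regularity needs checking only for counters, for tests at their scheduled step, and for cells outside fuses. We do this in each proof.

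\subsection{Proof of Lemma~\ref{lem:read}}

\paragraph{One counter.} Let $\phi(x)=\phi_0+\sum_i\phi_ix_i$ satisfy $\|\phi\|_1\le1/(20b)$ and $|\phi(x)|\ge1/\poly(n,b)$ on $\X$. Let $b_y$ be the number of examples in $S_t$ with $\phi(x)>0$ and label $y$. We use the gain $a=\beta$, and in the rounded setting also the gain $a=1$. Put
\[
W=(Q+1)b_0+b_1\ \text{ if }a=\beta,\qquad W=b_0+b_1\ \text{ if }a=1.
\]
For $k\in\{0,\dots,(Q+1)b\}$ we build a counter for the bit $\ind{W\le k}$. Let $\vartheta=a(k+\frac12)/b$, which is at most $Q+2$. Let $P$ consist of the fuses reserved for the bit, together with $n$ private fuses $\omega_1,\dots,\omega_n$, where $\omega_i$ has tag $i$. All of them start intact. Define
\[
\ell=\phi_0+\sum_i\phi_i\,\omega_ix_i+(Q+5)\sum_{\omega\in P}(\omega-1).
\]
The counter has gain $a$ and
\[
z_g=\ell-K\kappa_{t-1}+\vartheta(1-\kappa_t).
\]
Its twin has gain $-a$ and is scheduled at step $t$ with test $\ell$.

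Before step $t$ both gates are at most $-1$. At step $t$ both equal $\phi(x)$, so their loads on $P$ cancel on each example and $P$ stays intact. The average signal to the counter's bias is $d=aW/b$. Indeed, in the rounded setting $e(y)\in\{1,2\}$, so $e(y)\beta$ is not clipped, while $e(y)\cdot1$ is clipped to $1$.

After step $t$ the counter has $z_g(x)=\phi(x)+\vartheta-\hat d$. If $a=\beta$, then $\hat d=d$ and $|\vartheta-d|\ge\beta/(2b)>1/(8b)$. If $a=1$, then $|\vartheta-d|\ge1/(2b)$ and $|\hat d-d|\le2/(5b)$. In both cases $\vartheta-\hat d$ has the sign of $k+\frac12-W$ and absolute value at least $1/(10b)$. Since $|\phi(x)|\le1/(20b)$, the stated inequalities follow.

If $W\le k$, the counter is active on all inputs at step $t+1$, and its twin is not. Every cell of $P$ has load at least $a(Q+5-\frac14)\ge1$, so $P$ is blown. The counter's bias has only decreased, so from then on $z_g\le\phi_0+\vartheta-(Q+5)\le-2$. If $W>k$, the counter is inactive at step $t+1$. It then stays at most $-1/(20b)$, because blowing a reserved fuse can only lower it.

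\paragraph{The code.} Fix a prime $p$ with $nb^2<p\le2nb^2$. For $\tau\in\{0,\dots,p-1\}$ let
\[
\sigma_\tau(x)=\sum_{i=1}^n(\tau^{i-1}\bmod p)\,x_i\in\{0,\dots,np\}.
\]
For all $\tau$, all $l\in\{0,\dots,np+1\}$ and all $i\in[n]$, consider the halfspaces
\[
\{\sigma_\tau\ge l\}\qquad\text{and}\qquad\{\sigma_\tau\ge l,\ x_i=1\}=\{\sigma_\tau-(np+1)(1-x_i)\ge l\}.
\]
Replacing $l$ by $l-\frac12$ and rescaling writes each of them as $\{\phi>0\}$ with $\phi$ as above. The code lists the bits $\ind{W\le k}$ for all these halfspaces, all gains in use and all $k$.

The code determines $b_0$ and $b_1$ for each halfspace. In the rounded setting it gives $2b_0+b_1$ and $b_0+b_1$. In the plain setting it gives $(b+1)b_0+b_1$, and $b_1\le b$. Taking differences in $l$ gives the number of examples with each label in the sets $\{\sigma_\tau=l\}$ and $\{\sigma_\tau=l,\,x_i=1\}$.

For $x\ne x'$, the polynomial $\sum_i(x_i-x'_i)\tau^{i-1}$ is nonzero modulo $p$ and has fewer than $n$ roots. Hence some $\sigma_\tau$ separates all distinct inputs in the batch. Such a $\tau$ can be recognized from the counts: for every $l$ and $i$, either all or none of the examples at level $l$ have $x_i=1$. For this $\tau$, the counts at each occupied level give the input and its multiplicity with each label. \qed

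\subsection{Proof of Lemma~\ref{lem:circuit}}

Give each wire its own fuse, and treat each requested copy of an output as a wire with no reader. Schedule the NOR gates at consecutive steps in topological order. Each has gain $1$ and test $\frac12+\sum(\omega-1)$, where the sum runs over its incoming and outgoing wires. At the gate's step this test is a half-integer, and the outgoing wires are still intact.

If some input bit is $1$, that wire is blown. The gate is then inactive and its outgoing wires stay intact. If all input bits are $0$, the gate is active on every example, and by Fact~\ref{fact:blow} it blows all its wires. In both cases the NOR of the inputs is written on the outgoing wires. The incoming wires have no other reader, so their loss does not matter. \qed

\medskip
Random input bits are supplied by initializing fuses as intact or blown. By writing the negation of an output bit, we can make the \emph{value} of a fuse equal to that bit.

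\subsection{Proof of Lemma~\ref{lem:steer}}

\paragraph{Parameters.} Let $G=(Q+1)(n+1)$. Let $\alpha$ be the largest power of two with $\alpha\le2^{-q}$ and $10G^2\alpha^{1/4}\le\eps$. Let $\Delta$ be the largest power of two with $\eta:=2b\Delta\le\alpha^2$. Let $J$ be a power of two with $\alpha^{-3/2}\le\eta J\le2\alpha^{-3/2}$.

\paragraph{Construction.} The cell holds $u=(\beta/\eta)v$, and initially $v$ is the constant $v_0=1+\Delta$. Each coefficient of $v^*$ is given as $\sum_{k=0}^q2^{-k}(\omega_k-\omega'_k)$, and the fuses for the coefficient of $x_i$ have tag $i$. By \eqref{eq:fuse}, $v^*(x)$ is a fixed linear function of the cell outputs of any one copy of the digits.

Number the steps of the component $j=0,\dots,J-1$. At step $j$ we schedule two gates of gain $\beta^2/\eta$, with tests
\[
v^*-v_+-\vartheta_j\quad\text{(up)},\qquad\qquad v_+-v^*-\Delta/2\quad\text{(down)}.
\]
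They read $v^*$ from the $j$th copy of the digits. We put that copy in the set $B_t$ of the same step, so that it is blown after its single use.

The initialization makes the following independent random choices. Each $\vartheta_j$ is uniform on $\{\Delta/2,3\Delta/2,\dots,1-\Delta/2\}$. Each $\chi_j\in\{0,1\}$ equals $1$ with probability $\alpha$. The stopping time $j^*$ is uniform on $\{0,\dots,J-1\}$. The down gate of step $j$ is disabled if $\chi_j=0$, and both gates are disabled if $j\ge j^*$. To disable a gate we lower its initial bias by $10G$. By \eqref{eq:path} below, its test is then at most $-1$.

\paragraph{Dynamics.} An active up gate puts load $-\beta$ on the cell, and an active down gate puts load $\beta$. They are never active on the same input. The signals are therefore not clipped, and their averages lie in $(\beta/b)\Z$. By \eqref{eq:rule} the update is exact, so the adversary has no influence on $v$.

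Each coefficient of $v$ moves by multiples of $\eta/b=2\Delta$. Hence $v(x)$ is always an odd multiple of $\Delta$, while $v^*(x)\in\Delta\Z$. So $|v(x)|\ge\Delta$ and both tests have absolute value at least $\Delta/2$, which gives regularity. The final $v$ is $v_{j^*}$, where $v_{j+1}=v_j+\eta\zeta_j$ for $0\le j<J$ and
\[
\zeta_j=\frac1b\sum_{(x,y)}e(y)\,\ind{v_j(x)>0}\Big(\ind{v^*(x)-v_j(x)>\vartheta_j}-\chi_j\ind{v_j(x)>v^*(x)}\Big)\tilde x .
\]
The sum runs over the batch of step $j$. We have $\|\zeta_j\|_2\le G$ and $|\zeta_j(x)|\le G$ on $\X$.

When $v_j(x)>0$, the number $v^*(x)-v_j(x)$ is a multiple of $\Delta$ and is at most $1$. It therefore exceeds $\vartheta_j$ with probability exactly $(v^*(x)-v_j(x))_+$. Thus $\E[\zeta_j\mid v_j]=U_j-\alpha V_j$, where
\[
U_j=\E_\D\big[e(y)\ind{v_j>0}(v^*-v_j)_+\,\tilde x\big],\qquad
V_j=\E_\D\big[e(y)\ind{v_j>0}\ind{v_j>v^*}\,\tilde x\big],
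\]
and $\|V_j\|_2\le G$. Below, $\E$ averages over both the run and a fresh example.

\paragraph{Overshoot.} Each term of $\zeta_j$ has nonpositive inner product with $v_j-v^*$. Since $\|v_0-v^*\|_2\le3$, every run satisfies
\begin{equation}\label{eq:path}
\|v_j-v^*\|_2^2\le9+J\eta^2G^2\le9+2\sqrt\alpha\,G^2\le16 .
\end{equation}
Moreover $\langle v_j-v^*,U_j\rangle\le0$. Since $e(y)\ge1$, also $\langle v_j-v^*,V_j\rangle\ge\E_\D\big((v_j)_+-v^*_+\big)_+$. Therefore
\[
\E\|v_{j+1}-v^*\|_2^2\le\E\|v_j-v^*\|_2^2-2\eta\alpha\,\E\big((v_j)_+-v^*_+\big)_++\eta^2G^2.
\]
Summing over $j<J$ gives
\begin{equation}\label{eq:over}
\E\big((v_{j^*})_+-v^*_+\big)_+\le\frac{16}{2\alpha\eta J}\le8\sqrt\alpha .
\end{equation}

\paragraph{Undershoot.} For a real $c$, let $\varphi_c(z)=\frac12\big((c-z_+)_+\big)^2$. For $z\ne0$ its derivative is $\varphi'_c(z)=-\ind{z>0}(c-z)_+$. The function $\varphi'_c(z)-z$ equals $-z$ for $z<0$ and $-\max\{c,z\}$ for $z>0$, so it is nonincreasing. Hence $\varphi_c(z)-z^2/2$ is concave, and for $z\neq0$ and all $z'$,
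\[
\varphi_c(z')\le\varphi_c(z)+\varphi'_c(z)(z'-z)+\tfrac12(z'-z)^2.
\]
Let $\Lambda(v)=\E_\D[e(y)\,\varphi_{v^*(x)}(v(x))]$. Since $v_j(x)\ne0$, the last inequality gives
\[
\Lambda(v_{j+1})\le\Lambda(v_j)-\eta\langle U_j,\zeta_j\rangle+\tfrac12\eta^2G^3.
\]
Conditionally on $v_j$, the expected increase of $\Lambda$ is thus at most
\[
\eta\big(-\|U_j\|_2^2+\alpha G\|U_j\|_2\big)+\tfrac12\eta^2G^3
\le\tfrac14\eta\alpha^2G^2+\tfrac12\eta^2G^3\le\eta\alpha^2G^3 .
\]
We have $\Lambda(v_0)=0$, because $v_0>1\ge v^*$ on $\X$. Hence $\E\Lambda(v_j)\le2\sqrt\alpha\,G^3$ for all $j\le J$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:under}
\E\big(v^*_+-(v_{j^*})_+\big)_+\le\sqrt{2\,\E\Lambda(v_{j^*})}\le2G^{3/2}\alpha^{1/4}.
\end{equation}
Adding \eqref{eq:over} and \eqref{eq:under} bounds the error by $10G^2\alpha^{1/4}\le\eps$. \qed

\section{Simulating the Machine with SGD: Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

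A silent readout outputs zero throughout a neighborhood of the current parameters. The parameters attached to it have zero gradient, whose only valid rounding is zero, and it affects no other gradient. We may therefore delete it. In this proof $O^*(\cdot)$ hides a factor $N^{O(1)}$ with an absolute exponent, and $C$ is chosen large at the end. We argue by induction on the step, and the induction includes differentiability at all earlier steps.

\paragraph{Crude bounds.} Suppose all parameters are within $1/N$ of their nominal values. Any product of the weights between spine units is then at most $(1+1/N)^L\le3$. So all activations and all per-example gradients are $O^*(1)$, and a step moves each parameter by $O^*(\gamma)$. Since $T\le N$ and $\gamma\le N^{-C}$, the supposition persists, and all parameters stay within $O^*(\gamma)$ of their nominal values. This proves (ii).

It follows that the cell and gate units have outputs $O^*(\gamma)$. Every spine unit therefore has preactivation $F+O^*(\gamma)>0$, which proves (iii). The derivative of the network's output with respect to the output of gate $g$ is $Qa_g+O^*(\gamma)$.

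Let $\hat u_j$ and $\hat c_g$ be the actual cell parameters and gate biases, divided by $\gamma$. They are $O^*(1)$, and a step decreases them by the corresponding entries of $g_t$. The preactivation of gate $g$ is
\begin{equation}\label{eq:pre}
\gamma\Big(\hat c_g+\sum_jM_{gj}\,\hat u_j(x)_++O^*(\gamma)\Big).
\end{equation}
Suppose that all cell and gate preactivations are nonzero and have the same signs as in a given state of the machine. Then the network is differentiable, and the gradient of the loss on $(x,y)$ with respect to the bias of gate $g$ is
\[
\big(e(y)/Q+O^*(\gamma)\big)\big(Qa_g+O^*(\gamma)\big)\ind{z_g(x)>0}.
\]
To get the gradient for cell $j$, multiply this by $(M_{gj}+O^*(\gamma))\ind{u_j(x)>0}\tilde x$ and sum over $g$. So these gradients differ from the signals \eqref{eq:signal} by at most some $\xi=O^*(\gamma)$ in each coordinate. This $\xi$ comes from the crude bounds alone, so it does not grow during the induction.

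\paragraph{Tracking.} We construct a run of the machine such that, after $t$ steps, each coordinate of $\hat u_j-u_j$ and $\hat c_g-c_g$ is at most $\gamma+4t\xi$ in absolute value. With \eqref{eq:pre}, this gives (i). The bound holds for $t=0$.

If it holds after step $t-1$, then (i) and regularity show that all signs agree at step $t$. Fix a coordinate. Let $d$ be its average signal in the machine, and let $d'$ be the corresponding entry of $g_t$. Clipping is $1$-Lipschitz, so
\[
|d'-d|\le3\rho/4+\xi\le\frac3{8b}+\xi\le\frac2{5b}.
\]
If $d\notin(\beta/b)\Z$, let the machine use $\hat d=d'$. This is allowed by \eqref{eq:rule} and adds no error.

If $d\in(\beta/b)\Z$, the machine must use $\hat d=d$, and we claim that $|d'-d|\le4\xi$. This is clear for $\rho=0$. For $\rho>0$, the difference $d'-d$ is a multiple of $\rho$. If it is nonzero, then $\rho\le3\rho/4+\xi$. So $\rho\le4\xi$, and $|d'-d|\le3\rho/4+\xi\le4\xi$. This completes the induction. \qed

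\section{$\bSGD$ versus $\PAC$: Proofs of Theorems~\ref{thm:depth}--\ref{thm:lower}}\label{app:main}

Lemma~\ref{lem:read} returns each batch as a multiset. In both simulations we order its elements by independent random keys. Conditioned on there being no ties, the resulting examples are i.i.d.\ from $\D$. Keys of logarithmic length make the probability of a tie smaller than any required inverse polynomial. We call the recovery of the batches followed by this ordering \emph{decoding}.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $\A\in\PAC_L(s)$. Pad its output to width $s$, and round the parameters towards zero to a dyadic grid of inverse-polynomial spacing. Call the resulting network $h$. Since $L$ is fixed, the values of an $s$-bounded network and its Lipschitz constant in the parameters are polynomially bounded. So we can choose the grid and the key length such that, when $\A$ is run on decoded examples,
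\[
\E\,\Loss_\D(h)\le\err(\A,\D)+\delta/3 .
\]
Write $\psi_o(x)$ for the preactivation of a unit $o$ of $h$. Let $R\ge1$ be a polynomially bounded power of two that bounds every possible $|\psi_o(x)|$, and also bounds $s\|\psi_o\|_1$ for units of layer 1.

For each edge of $h$ from a unit $o$ of layer 1 to layer 2, with weight $\theta$, define two \emph{targets} $v^*_1=\theta_+\psi_o/R$ and $v^*_2=(-\theta)_+\psi_o/R$. They have $\ell_1$ norm at most $1$ and coefficients in $2^{-q}\Z$, with $2^q$ polynomial. They satisfy
\begin{equation}\label{eq:edge}
\theta\,(\psi_o)_+=R\big((v^*_1)_+-(v^*_2)_+\big).
\end{equation}
Write every weight into layers $3,\dots,L$ or into the output, and every bias above layer 1, as a combination of a fixed list of signed powers of two with coefficients $\pi\in\{0,1\}$. We call these coefficients \emph{digits}, and count the constant $1$ as one more digit.

\medskip\noindent\emph{The machine.} It first reads $\lceil s/b\rceil$ batches (Lemma~\ref{lem:read}). It then evaluates a polynomial-size circuit (Lemma~\ref{lem:circuit}). The circuit decodes the batches, runs $\A$, and stores as fuse values the digits of $h$ and $J$ copies of the digits of each target. Finally, the machine steers one cell towards each target, in parallel and with accuracy $\eps$ (Lemma~\ref{lem:steer}). The batches and random choices of this last phase are independent of the targets. Let $T$ be the total number of steps.

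\medskip\noindent\emph{The readout.} We describe it first as if each steered function $v$ were equal to its target. Each layer $i\in\{2,\dots,L\}$ contains
\begin{itemize}
\item a \emph{relay} unit $(2\pi-1)_+=\pi$ for each digit $\pi$;
\item a \emph{product} unit $(\psi_o+R\pi-R)_+=\pi\,(\psi_o)_+$ for each unit $o$ in layer $i$ of $h$ and each digit $\pi$ of a weight leaving $o$.
\end{itemize}
Both $\pi$ and $\psi_o$ are fixed linear combinations, without constant term, of the outputs of layer $i-1$. For $i=2$ this follows from \eqref{eq:fuse} and \eqref{eq:edge}, where the weights carry a factor $1/\gamma$ to undo the scaling of layer 1. For $i>2$ we use the product units and relays of layer $i-1$. In the same way, $h(x)-F$ is a fixed linear combination of the readout units of layer $L$, and we use it for the weights into the output. None of these weights depends on $h$.

We also add $-K'\kappa_T$ to the preactivation of each readout unit of layer 2. By \eqref{eq:path}, a polynomial $K'$ makes these preactivations at most $-1$ in every reachable state of the machine with $\kappa_T=1$.

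\medskip\noindent\emph{Training.} We have $\kappa_T=1$ at the start of every step. Suppose the readout was silent at the start of all earlier steps. By Lemma~\ref{lem:transfer}, its preactivations in layer 2 are at most $-1+\gamma\cdot\poly$, where the polynomial does not involve $\gamma$. Its higher units have nominal bias at most $-1$, and weights of size at most $\gamma^2$ from gates and from the spine. So for small $\gamma$ the readout is silent at the start of the current step as well. By induction, Lemma~\ref{lem:transfer} applies with $t=T$.

\medskip\noindent\emph{The error.} After step $T$ we have $\kappa_T=0$. Let $\tilde h$ be $F$ plus the value of the nominal readout on the final cells of the machine. It does not depend on the adversary. It equals $h$ except that each $v^*_+$ is replaced by the corresponding $v_+$. Hence
\[
|\tilde h(x)-h(x)|\le\Gamma\sum_{\text{targets}}|v(x)_+-v^*(x)_+|,
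\]
where $\Gamma$ and the number of targets are bounded by polynomials that do not involve $\eps$. By Lemma~\ref{lem:steer}, each summand is at most $4\sqrt{n+1}$ and has expectation at most $\eps$. An inverse-polynomial $\eps$ therefore gives $\E\,\Loss_\D(\tilde h)\le\E\,\Loss_\D(h)+\delta/3$.

Fix this $\eps$, which fixes the machine. The depth is constant, and the weights above layer 2 are bounded by a polynomial that does not involve $\gamma$. So Lemma~\ref{lem:transfer} gives $|f_{w^{(T)}}(x)-\tilde h(x)|\le\gamma\cdot\poly$ for all $x$, all roundings and all allowed perturbations. An inverse-polynomial $\gamma$ makes the resulting change in loss at most $\delta/3$. The network is polynomially bounded, and its initialization is generated in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
Let $\A\in\PACTM(m,r,\TIME)$ and $T=\lceil m/b\rceil$. The machine reads $S_1,\dots,S_T$ by Lemma~\ref{lem:read}. It also has fuses that no gate loads: one for each random bit, and one intact fuse with each tag. By \eqref{eq:fuse}, the latter supply the coordinates of $x$. After step $T$ the codes of $S_1,\dots,S_{T-1}$ are on fuses, and the code of $S_T$ is in the signs of its counters.

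Consider the following map of the codes, the random bits and $x$. Decode the batches and run $\A$ on the first $m$ examples. Evaluate its predictor at $x$, clip the value to $[0,1]$, and round it to $O(\log(2/\delta))$ bits. Call the result $h(x)$. With enough bits and long enough keys, $\E\,\Loss_\D(h)\le\err(\A,\D)+\delta/2$.

This map is computable in polynomial time. So its output bits, and the constant $1$, are computed from the input bits and their negations by a layered polynomial-size circuit of AND and OR gates with fan-in two. We implement this circuit in the readout using
\[
\sat(\nu)=(3\nu-1)_+-(3\nu-2)_+ .
\]
This function is $0$ for $\nu\le1/3$ and $1$ for $\nu\ge2/3$. Both of its units have negative preactivation when $\nu\le0$.
\begin{itemize}
\item Layer 2 has the unit $\iota=(1-3\kappa_T)_+$. It also has a unit $(\pi-3\kappa_T)_+$ for each input bit $\pi$ that is available from fuses.
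\item For each input bit, let $\nu$ be the output of its unit in layer 2. For a bit of $\code(S_T)$, let $\nu$ be $20b/\gamma$ times the output of its counter. Let $R$ be a polynomial that exceeds by $1$ every value of these quantities in every run of the machine. Layer 3 computes $\sat(\nu-R(1-\iota))$ and $\sat(\iota-\nu)$.
\item Later layers compute OR as $\sat(\pi+\pi')$ and AND as $\sat(\pi+\pi'-1)$. The weights into the output unit combine the outputs of the circuit into $h(x)-F$.
\end{itemize}
Start from the nominal initialization, and apply Lemma~\ref{lem:transfer} inductively with $N\ge L$. At the start of each step $\kappa_T=1$, so the readout units of layer 2 have negative preactivation, and $\iota=0$. Since $0\le\nu\le R$, every argument of $\sat$ in layer 3 is at most $0$. The same then holds in all later layers, so the readout is silent.

After step $T$ both cells of the last clock fuse are negative, so $\iota=1$ exactly. For small $\gamma$, each $\nu$ is at least $2/3$ if its bit is $1$, and at most $1/3$ otherwise. Layer 3 therefore computes the input bits and their negations exactly, and the readout contributes exactly $h(x)-F$. By Lemma~\ref{lem:transfer}(iii), $|f_{w^{(T)}}(x)-h(x)|\le\gamma N^C$ for all $x$ and all roundings. An inverse-polynomial $\gamma$ makes the change in loss at most $\delta/2$.
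\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\A$ predict the first label it saw at $x$, or $1/2$ if it did not see $x$. Fix $m$ distinct inputs. For each labeling of them, let $\D$ be uniform on the $m$ labeled points. Then $\err(\A,\D)=\frac18(1-1/m)^m$.

Suppose $\A'$ uses $k=Tb<m$ examples. Fix any deterministic valid rounding rule, and draw the labeling uniformly at random. The label of an unseen point is independent of the final predictor, so the expected loss on that point is at least $1/8$. Hence some labeling has $\err(\A',\D)\ge\frac18(1-1/m)^k$. It follows that
\[
\delta\ge\frac18\Big[\big(1-\tfrac1m\big)^k-\big(1-\tfrac1m\big)^m\Big]
=\frac1{8m}\sum_{i=k}^{m-1}\big(1-\tfrac1m\big)^i\ge\frac{m-k}{22m},
\]
where we used $(1-1/m)^{m-1}\ge\exp(-1)>8/22$.
\end{proof}

\end{document}
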